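# Estimate First, Decode Later: Learning from Unknown Instance-Dependent Annotators at the Optimal Worst-Case Sample Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** Most guarantees for complementary-label learning (CLL) assume one known transition matrix, whereas real annotators are unknown and vary with the instance. We determine the worst-case number of extra examples that this costs, when a constant factor in the error is tolerated. The only assumption is that each row of the annotator's matrix stays in a closed convex set, and that the sets of different classes are disjoint. For any family of tasks and any $\delta>0$, we construct a single probability estimator that is trained with no information about the annotator. After decoding, its error from $(1+\delta)\rho^*n$ examples is at most a constant times the minimax error from $n$ examples under a known matrix, plus $O(1/n)$. This holds simultaneously for all known matrices and all annotator models. The threshold $\rho^*$ is an explicit ratio of mutual informations, and no smaller ratio works for all families of tasks. For example, with $K\ge3$ classes, an annotator who never names the true class and names each wrong class with probability at least $\alpha$ costs a factor $1/((K-1)\alpha)$ over the uniform annotator. The results are statistical: the estimator is not computationally efficient, and the constants depend on the annotator model.

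## 1 Introduction

A complementary label (CL) tells the learner one class that an instance is not in [8]. Learning from such labels is usually analyzed through a transition matrix, whose $k$-th row is the distribution of the CL when the true class is $k$.

Ishida et al. [8] took this matrix to be uniform. Yu et al. [19] allowed a biased matrix and placed it in the loss. Gao and Zhang [5] proposed to train without it. Lin and Lin [11] split the problem into two phases: estimate the probabilities of the CLs, then decode the estimate to the nearest row. They asked how sensitive CLL is to the matrix, and bounded the effect of an inaccurate one by an additive error term.

These analyses assume that one matrix governs all instances. Recent work on annotation protocols still keeps this as a working hypothesis, while noting that it fails in practice [13]. Without it, the reduction of [11] seems to lose its basis. The conditional distribution of the CL can be an arbitrarily complicated function of the instance, so it cannot be estimated. The annotator can also correlate its behavior with the target.

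We show that the two-phase reduction survives, and that it is optimal in a worst-case sense. The contributions are as follows.

1. We convert any learner designed for a known matrix $S$ into one that handles every instance-dependent annotator in a given convex model $\mathcal Q$. Any sample ratio above a threshold $\rho^*(S,\mathcal Q)$ suffices. On every distribution, realizable or not, the error grows by at most a constant factor and an exponentially small term (Theorem 1).
2. We remove knowledge of the annotator from training. For a given family of tasks, one probability estimator competes with the minimax learners of all matrices, under all models, at a further additive cost $O(1/n)$. Only the decoder depends on the model (Theorem 3).
3. We prove that the threshold cannot be lowered in the worst case over families of tasks (Theorem 4).
4. We evaluate the threshold for clean and noisy CLs (Corollary 6). In these models the decoder needs no knowledge of the annotator either.

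## 2 Problem Setup

### 2.1 Ordinary-label learning

Let $K\ge2$, let $\Delta$ be the probability simplex on $[K]$, and let $\mathbf e_k$ be its vertices. A *task* is a distribution $\mathcal D$ on $\mathcal X\times[K]$, where $\mathcal X$ is any measurable space. A *learner* maps a sample and a test instance measurably to a point of $\Delta$, from which its prediction is drawn.

Logarithms are natural. For finite random variables, $\operatorname{err}(Y\mid U)$ is the error probability of the best guess of $Y$ from $U$, and $\operatorname{err}(Y)$ is that of the best constant guess.

### 2.2 Complementary-label learning

A *transition matrix* is a $K\times K$ stochastic matrix $T$ with rows $T_k$. It need not be invertible or have a zero diagonal. An *annotator* is a measurable map $x\mapsto T(x)$. It turns $(x,y)\sim\mathcal D$ into an example $(x,\bar y)$ with $\bar y\sim T(x)_y$. A constant annotator is the usual class-conditional one.

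We write $R(A;\mathcal D,T)$ for the probability that the learner $A$, trained on independent examples of this kind, mispredicts the ordinary label of a fresh instance.

An *annotator model* is a tuple $\mathcal Q=(\mathcal Q_1,\dots,\mathcal Q_K)$ of nonempty, closed, convex, pairwise disjoint subsets of $\Delta$. We write $T\in\mathcal Q$ if $T(x)_k\in\mathcal Q_k$ for all $x$ and $k$. Nothing else is assumed about the dependence on $x$. A matrix $T$ with distinct rows defines a model $\{T\}$.

Let $\gamma>0$ be the least $L_1$ distance between two of the sets. Let $F_k$ be the union of the supports of the members of $\mathcal Q_k$. The *enlarged model* is
$$\mathcal Q^\epsilon_k=\{q\in\Delta:\ \operatorname{supp}q\subseteq F_k,\ \operatorname{dist}_1(q,\mathcal Q_k)\le\epsilon\},\qquad 0<\epsilon<\gamma/2 .$$

For a nonempty family $\mathcal P$ of tasks, the minimax errors with $n$ examples are
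$$\mathcal E_n(\mathcal P,S)=\inf_A\sup_{\mathcal D\in\mathcal P}R(A;\mathcal D,S),\qquad \mathcal E_n(\mathcal P,\mathcal Q)=\inf_A\sup_{\mathcal D\in\mathcal P,\,T\in\mathcal Q}R(A;\mathcal D,T).$$
For instance, $\mathcal P$ may consist of the tasks realizable by a hypothesis set, with or without restrictions on the marginal.

Finally, let $I_T(P)$ be the mutual information between $Y\sim P$ and $\bar Y\sim T_Y$. The *threshold* is
$$\rho^*(S,\mathcal Q)=\max\Big\{1,\ \sup_{T\in\mathcal Q}\ \sup_{P}\ \frac{I_S(P)}{I_T(P)}\Big\}\in[1,\infty]. \tag{1}$$
Here $T$ ranges over constant matrices, and $P$ over distributions that are not point masses. The denominators are positive because the rows of $T$ are distinct.

## 3 Proposed Framework

### 3.1 Motivation

The bound in [11] is useful when the estimate $\bar f(x)$ is close to the true distribution of the CL at $x$. Decoding needs less: it suffices that $\bar f(x)$ be close to the *set* $\mathcal Q_y$. This weaker goal can be reachable even when the true distribution cannot be learned.

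The learner does not know which sets will later be used for decoding. We therefore require one estimate to meet the weaker goal for all models at once.

### 3.2 Methodology

**Overview.** We first build a learner for each fixed model. We then merge countably many of these learners into one probability estimator, and decode its output. All proofs are in Appendix A.

**Removing the class-conditional assumption.** The first result holds learner by learner and task by task.

**Theorem 1.** *Let $S$ be a transition matrix, $\mathcal Q$ an annotator model, and $\rho>\rho^*(S,\mathcal Q)$. There are $\epsilon>0$ and $C<\infty$, depending only on $S,\mathcal Q,\rho$, with the following property. For every $n\ge1$, every $m\ge\rho n$, and every learner $A$ using $n$ examples, there is a learner $B$ using $m$ examples such that*
$$R(B;\mathcal D,T)\le C\big(R(A;\mathcal D,S)+e^{-n/C}\big)$$
*for all tasks $\mathcal D$ and all annotators $T\in\mathcal Q^\epsilon$.*

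The proof gradually replaces labels drawn from $S$ by labels from the annotator. The natural quantity to track would be the information gained about the hidden state. That fails here, because the state includes the annotator's choices, which carry unbounded irrelevant information.

We instead track the information that is still missing about an auxiliary noisy copy of the ordinary labels. This quantity is comparable to a classification error, with no logarithmic factor. It also bounds its own growth along the replacement, so Grönwall's inequality applies.

**Training Phase: Probability Estimates.** Suppose that we have models $\mathcal Q^{(1)},\dots,\mathcal Q^{(J)}$, classifiers $g_1,\dots,g_J$, and $L$ fresh examples $(x_t,\bar y_t)$. Let $\Pi_{j,x}$ be the Euclidean projection onto $\mathcal Q^{(j)}_{g_j(x)}$. Start with weights $w_j=1/(j^2+j)$. For $t=1,\dots,L$:

1. Let $f_t(x)$ be the least-norm minimizer over $f\in\Delta$ of $\sum_jw_j\|\Pi_{j,x}f-f\|_2^2$.
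2. With $f=f_t(x_t)$, multiply each $w_j$ by $1+\frac14\langle\Pi_{j,x_t}f-f,\ \mathbf e_{\bar y_t}-f\rangle$.

Output $\bar f=\frac1L\sum_tf_t$.

**Proposition 2.** *For every task, every annotator $T$, and every $j$ with $T\in\mathcal Q^{(j)}$,*
$$\mathbb E\,\operatorname{dist}_2\big(\bar f(x),\mathcal Q^{(j)}_{g_j(x)}\big)^2\le4\Pr\big(g_j(x)\ne y\big)+\frac{8\log(j^2+j)}{L}.$$

Fix a family $\mathcal P$ and $\delta\in(0,1)$. Enumerate as $\mathcal Q^{(1)},\mathcal Q^{(2)},\dots$ all models whose sets are polytopes with rational vertices. Given $m$ examples, the estimator $\bar f_m$ is defined as follows.

- Hold out $L=\lceil\delta m/4\rceil$ examples, and put $m'=m-L$.
- For each $j\le m$, train on the other $m'$ examples a learner whose worst-case error is within $1/m$ of $\mathcal E_{m'}(\mathcal P,\mathcal Q^{(j)})$. Let $g_j(x)$ be its most probable prediction.
- Merge $g_1,\dots,g_m$ on the held-out examples by the procedure above.

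Thus $\bar f_m$ depends on $\mathcal P$ and $\delta$, but on no transition matrix or model.

**Inference Phase: Decoding.** Call a measurable map $\operatorname{dec}:\Delta\to[K]$ *valid for $\mathcal Q$* if it equals $k$ on a neighborhood of $\mathcal Q_k$, for each $k$. Decoding to the nearest set is always valid. The $L_1$ decoder of [11] is valid whenever every member of $\mathcal Q_k$ is strictly closer to the $k$-th row of the supplied matrix than to its other rows.

**Theorem 3 (main result).** *Fix $\mathcal P$ and $\delta\in(0,1)$. Let $S$ be any transition matrix, $\mathcal Q$ any model with $\rho^*(S,\mathcal Q)<\infty$, and $\operatorname{dec}$ any decoder valid for $\mathcal Q$. There are $\epsilon>0$ and $C<\infty$, depending only on $S,\mathcal Q,\operatorname{dec},\delta$, such that*
$$R(\operatorname{dec}\circ\bar f_m;\mathcal D,T)\le C\Big(\mathcal E_n(\mathcal P,S)+\frac1n\Big)$$
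*for all $\mathcal D\in\mathcal P$, all annotators $T\in\mathcal Q^\epsilon$, and all $m,n\ge1$ with $m\ge(1+\delta)\rho^*(S,\mathcal Q)\,n$.*

The threshold cannot be improved, even if the annotator is constant and is revealed to the learner.

**Theorem 4.** *Let $0<\rho<\rho^*(S,\mathcal Q)$. There are a constant matrix $T\in\mathcal Q$ and finite families $\mathcal P_n$ of tasks with deterministic labels such that*
$$\mathcal E_n(\mathcal P_n,S)\to0\qquad\text{and}\qquad\liminf_{n\to\infty}\mathcal E_{\lceil\rho n\rceil}(\mathcal P_n,T)>0 .$$

Consequently, the threshold for an unknown, instance-dependent annotator is the same as the threshold for the worst known matrix in its model.

### 3.3 Connection to Previous Methods

Table 1 places the result among the closest guarantees that we know.

*Table 1. Guarantees when the transition matrix is not known exactly.*

| Work | Annotator | Guarantee |
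|---|---|---|
| Lin and Lin [11] | Constant, given up to error $\epsilon$ | Estimation-loss bound plus $2\epsilon/\gamma$ |
| Liu and Dietterich [12] | Instance-dependent; never excludes the true class | PAC bound from the Natarajan dimension |
| Massart and Nédélec [14]; Zhivotovskiy and Hanneke [20] | Binary bounded noise | Rates for VC classes |
| Wu et al. [18] | Known convex sets of noise distributions | Online mistake bounds for finite classes, tight in the worst case up to constants |
| Theorems 3 and 4 | Any disjoint closed convex sets, unknown in training | Any family of tasks; exact worst-case sample ratio, error up to a constant |

Wang et al. [17] give learnability conditions for unknown transitions. Mai et al. [13] use conditional entropy to compare class-conditional CL protocols.

Several ingredients come from earlier work.

- For two fixed channels, the inequality $I_T\ge I_S$ is the *more capable* order of Körner and Marton [9]. Its consequences for coding are classical [3], and [10] gives a quantitative version.
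- Minimizing information over a convex set of channels comes from arbitrarily varying channels [1]. There the code is designed and the channel states are independent of the message. Here the task is given, and the annotator may depend on it.
- Differentiating information in erasure probabilities is the method behind the area theorem [21]. Leave-one-out prediction follows [7].
- Proposition 2 is a form of defensive forecasting [16], with the multiplicative update of [2]. The idea of one estimate that serves many later decisions comes from omnipredictors [6].

The main new steps are Lemma 8, which compares informations under arbitrary side information and arbitrary annotator behavior, and the interpolation in Lemma 9.

## 4 Discussion

**Does training need the transition matrix?** Statistically it does not, up to the constants in Theorem 3. Take $S=T$ and $\mathcal Q=\{T\}$, for which $\rho^*=1$.

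**Corollary 5.** *For every matrix $T$ with distinct rows, $L_1$ decoding of $\bar f_m$ with respect to $T$ has error at most $C(\mathcal E_n(\mathcal P,T)+1/n)$ on $\mathcal P$ whenever $m\ge(1+\delta)n$. The bound persists under all instance-dependent perturbations of $T$ that keep its zero entries and are smaller than some $\epsilon>0$. Both $C$ and $\epsilon$ depend only on $T$ and $\delta$.*

Larger inaccuracies need not leave an error floor. If all entries of $S$ are positive, then $\rho^*(S,\mathcal Q)<\infty$ for every model. Indeed, $I_S(P)\le\max_{i,j}\mathrm{KL}(S_j\|S_i)\operatorname{err}(Y)$, while Lemma 7 with $U=Y$ gives $I_T(P)\ge\gamma^2\operatorname{err}(Y)/32$. So if $\mathcal E_n(\mathcal P,S)\to0$ for one such $S$, the error of every valid decoder tends to zero.

**What does a biased or noisy annotator cost?** Let $0\le\eta<\alpha$ and $c=\eta+(K-1)\alpha\le1$. Consider annotators that name the true class with probability at most $\eta$, and each wrong class with probability at least $\alpha$:
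$$\mathcal Q_k=\{q\in\Delta:\ q_k\le\eta,\ \ q_z\ge\alpha\text{ for all }z\ne k\}.$$
Let $S$ be the symmetric matrix with diagonal entries $\eta/c$ and other entries $\alpha/c$.

**Corollary 6.** *If $K\ge3$ or $c=1$, then $\rho^*(S,\mathcal Q)=1/c$. The rule $\arg\min_k\bar f_m(x)_k$, which does not depend on $\eta$ or $\alpha$, satisfies the bound of Theorem 3 whenever $m\ge(1+\delta)n/c$.*

With $\eta=0$, the benchmark $S$ is the uniform CL matrix, and the threshold is $1/((K-1)\alpha)$.

With $K=2$ and $c=1$, the corollary compares Massart noise with random classification noise of the same level, and the threshold is $1$. The constant factor in the error matters for such a statement: in community detection, an adversary that only removes noise can shift the threshold for partial recovery [15].

**Can the term $1/n$ be removed?** Not for an estimator trained without the matrix. Let $K=4$, and let $\mathcal P$ contain all tasks on two instances $x_1,x_2$ with labels $1,2$. Then $\mathcal E_n(\mathcal P,S)=0$.

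Take a zero-diagonal $T$ with distinct rows, whose second and third rows vanish in the second and third columns. Obtain $T'$ by swapping these two rows, and obtain its decoder by swapping the outputs $2$ and $3$.

Give $x_2$ probability $1/(2m)$. With probability at least $1/2$ the sample misses $x_2$, and then it has the same law under $T$ and $T'$. For any estimate, at most one of the two decoders is correct at $x_2$. So one of the two errors is at least $1/(8m)$.

## 5 Conclusion

Probability estimation followed by decoding attains the optimal worst-case sample ratio for unknown, instance-dependent annotators with disjoint convex row sets. The training phase needs no information about the annotator.

Three limitations remain. First, the constant $C$ comes from a compactness argument, and it multiplies the whole error rather than the excess risk. Second, the threshold is a worst case over families of tasks, so a particular family may need fewer examples. Third, the construction is not efficient. Even for a known matrix, linear classifiers can be hard to learn by statistical queries [4].

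## A Proofs

Call finite random variables $(U,Y,V,Z)$ *admissible for $(S,\mathcal Q)$* if, given $(U,Y)$, the law of $V$ is $S_Y$ and the law of $Z$ lies in $\mathcal Q_Y$. The law of $Z$ may depend on $U$. Throughout, $\hat Y$ is a best guess of $Y$ from $U$, and
$$\phi(u,v)=u\log(u/v)-u+v\ge0 .$$

### A.1 Two inequalities for a single example

The first inequality extends the decoding bound of [11] to sets.

**Lemma 7.** *Every admissible tuple satisfies*
$$\operatorname{err}(Y)\le\frac{32}{\gamma^2}\big(\operatorname{err}(Y\mid U)+I(U;Z)\big).$$

*Proof.* Let $q$ be the law of $Z$, let $q_U$ be its law given $U$, and put $e_U=\Pr(Y\ne\hat Y\mid U)$. Then $\operatorname{dist}_1(q_U,\mathcal Q_{\hat Y})\le2e_U$.

Let $\mathcal Q_{k}$ be a set nearest to $q$. Every other set is at distance at least $\gamma/2$ from $q$. So $\hat Y\ne k$ implies $e_U\ge\gamma/8$ or $\|q_U-q\|_1\ge\gamma/4$. By the inequalities of Markov and Pinsker,
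$$\operatorname{err}(Y)\le\Pr(Y\ne k)\le(1+8/\gamma)\operatorname{err}(Y\mid U)+\frac{32}{\gamma^2}I(U;Z).$$
Finally, $1+8/\gamma\le32/\gamma^2$ because $\gamma\le2$. ∎

**Lemma 8.** *If $r>\rho^*(S,\mathcal Q)$, there are $\epsilon\in(0,\gamma/2)$ and $M<\infty$ such that every tuple admissible for $(S,\mathcal Q^\epsilon)$ satisfies*
$$I(U;V)\le r\,I(U;Z)+M\operatorname{err}(Y\mid U).$$

*Proof.* Suppose not. Then for every large integer $t$ there is a tuple admissible for $(S,\mathcal Q^{1/t})$ with
$$I(U;V)>r\,I(U;Z)+t\,e,\qquad e:=\operatorname{err}(Y\mid U). \tag{2}$$
We suppress the index $t$. Since $I(U;V)\le\log K$, we have $e\to0$. Also, $Y$ is not constant.

Let $P=(p_k)$ be the law of $Y$. Let $T'_k$ be the law of $Z$ given $Y=k$, or any member of $\mathcal Q_k$ if $p_k=0$. By convexity, $T'\in\mathcal Q^{1/t}$. Pass to a subsequence along which $P$ converges, $T'\to T\in\mathcal Q$, and a fixed class $i$ is a mode of $P$. Put $s=1-p_i>0$.

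If $s$ has a positive limit, use $I(U;V)\le I_S(P)$ and $I(U;Z)\ge I_{T'}(P)-H(Y\mid U)$. Fano's inequality gives $H(Y\mid U)\to0$. The limit of (2) then contradicts $r>\rho^*$. We may therefore assume $s\to0$.

*Step 1: consequences of the threshold.* Fix $r_0\in(\rho^*,r)$. Write $F=F_i$ and $\tau_j=S_j([K]\setminus\operatorname{supp}S_i)$, so that $\tau_i=0$.

For any matrix $N$, any $j\ne i$, and $P_u=(1-u)\mathbf e_i+u\mathbf e_j$,
$$I_N(P_u)=u\,\mathrm{KL}(N_j\|P_uN)+(1-u)\,\mathrm{KL}(N_i\|P_uN).$$
Hence, as $u\to0$,
$$\frac{I_N(P_u)}u\to\mathrm{KL}(N_j\|N_i)\in[0,\infty],\qquad\frac{I_N(P_u)}{u\log(1/u)}\to N_j([K]\setminus\operatorname{supp}N_i).$$
The first limit and (1) give
$$\mathrm{KL}(S_j\|S_i)\le r_0\,\mathrm{KL}(T_j\|T_i). \tag{3}$$
By convexity, some member of $\mathcal Q_i$ has support exactly $F$. The second limit therefore gives $\tau_j\le\rho^*q(F^c)$ for every $q\in\mathcal Q_j$. Since $r_0>\rho^*$, for large $t$ we get
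$$\tau_Y\le r_0\Pr(Z\notin F\mid U,Y). \tag{4}$$

Fix $\kappa\in(0,1)$ with $(r+K+1)\kappa<(r-r_0)\gamma^2/2$. Define
$$h=\Pr(Y\ne i\mid U),\qquad\ell=\log(1+\kappa h/s).$$
Note that $\mathbb Eh=s$.

*Step 2: an upper bound on $I(U;V)$.* Let $\mu_z=\Pr(V=z\mid U)$. For every positive vector $\nu$,
$$I(U;V)\le\mathbb E\sum_z\phi(\mu_z,\nu_z),$$
because the two sides differ by $\sum_z\phi(\mathbb E\mu_z,\nu_z)$. Take $\nu_z=S_{iz}$ on $\operatorname{supp}S_i$, and $\nu_z=\kappa s$ elsewhere.

On $\operatorname{supp}S_i$, use the convexity of $\phi$ in its first argument. Elsewhere $\mu_z\le h$, so $\phi(\mu_z,\kappa s)\le\mu_z(\ell+2\log(1/\kappa))+\kappa s$. Summing gives
$$I(U;V)\le\mathbb E[\tau_Y\ell]+\sum_{j\ne i}p_jc_j, \tag{5}$$
where the finite constants $c_j$ are
$$c_j=\sum_{z\in\operatorname{supp}S_i}\phi(S_{jz},S_{iz})+2\tau_j\log(1/\kappa)+K\kappa .$$

*Step 3: test functions.* For each $j\ne i$ we claim that
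$$r\,\mathrm{KL}(T_j\|T_i)>c_j+(r+1)\kappa .$$
This is clear if the divergence is infinite. Otherwise (3) forces $\tau_j=0$, and then $c_j=\mathrm{KL}(S_j\|S_i)+K\kappa$. The claim follows from (3), Pinsker's bound $\mathrm{KL}(T_j\|T_i)\ge\gamma^2/2$, and the choice of $\kappa$.

Recall the variational formula
$$\mathrm{KL}(a\|b)=\sup_g\big\{\mathbb E_ag-\mathbb E_b(\exp g-1)\big\}. \tag{6}$$
It provides fixed functions $g_j:[K]\to\mathbb R$ such that
$$\Gamma_j:=\mathbb E_{T_j}g_j-\mathbb E_{T_i}(\exp g_j-1)\quad\text{satisfies}\quad r\Gamma_j>c_j+(r+1)\kappa . \tag{7}$$
Put $g_i=0$.

*Step 4: a lower bound on $I(U;Z)$.* Apply (6) to the joint law of $(U,Z)$ and the product of its marginals. Use the function equal to $g_{\hat Y}(Z)$ when $Z\in F$, and to $\ell$ when $Z\notin F$.

Let $q$ be the law of $Z$. Since $Y=i$ forces $Z\in F$, we have $q(F^c)\le s$. Also $\mathbb E(\exp\ell-1)=\kappa$. Thus
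$$I(U;Z)\ge\mathbb E[\ell\,1_{Z\notin F}]+\mathbb E[g_{\hat Y}(Z)1_{Z\in F}]-\Psi-\kappa s,$$
where
$$\Psi=\sum_{j\ne i}\Pr(\hat Y=j)\sum_{z\in F}q_z(\exp g_j(z)-1).$$

By (4), $r_0\mathbb E[\ell\,1_{Z\notin F}]\ge\mathbb E[\tau_Y\ell]$. When $\hat Y\ne i$ we have $h\ge1/2$, so $\ell\ge\log(1+\kappa/(2s))\to\infty$. When $\hat Y=i$ we have $g_{\hat Y}=0\le\ell$. Hence $(r-r_0)\ell\ge r\,g_{\hat Y}(Z)$ holds surely for large $t$. These facts give
$$r\,I(U;Z)\ge\mathbb E[\tau_Y\ell]+r\big(\mathbb E\,g_{\hat Y}(Z)-\Psi-\kappa s\big).$$

Replacing $\hat Y$ by $Y$ inside the bracket changes it by $O(e)$, since the $g_j$ are fixed. Moreover $T'_j\to T_j$, and $q\to T_i$, which is supported in $F$. Therefore
$$r\,I(U;Z)\ge\mathbb E[\tau_Y\ell]+\sum_{j\ne i}p_j\big(r\Gamma_j-r\kappa+o(1)\big)-O(e).$$
Subtract (5) and use (7). We obtain
$$r\,I(U;Z)-I(U;V)\ge s(\kappa+o(1))-O(e),$$
which contradicts (2) for large $t$. ∎

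### A.2 Proof of Theorem 1

Fix $r\in(\rho^*,\rho)$, and take $\epsilon$ and $M$ from Lemma 8. Put
$$\sigma=\frac{1-r/\rho}{3},\qquad a_0=\frac{1-2\sigma}{r},\qquad N=m+1 .$$

A *state* is a list $\theta=(y_i,q_i)_{i\le N}$ with $q_i\in\mathcal Q^\epsilon_{y_i}$. Give $\theta$ an arbitrary finitely supported prior, and write $Y=(Y_i)$ for its labels. Given $\theta$, draw independently $V_i\sim S_{Y_i}$ and $Z_i\sim q_i$.

Independently of everything else, each position reveals $V_i$ with probability $a$, reveals $Z_i$ with probability $b$, and otherwise reveals nothing. Let $D$ be the revealed data, including the type of each position. Let $D_{-i}$ omit position $i$. Define
$$E(a,b)=\sum_i\operatorname{err}(Y_i\mid D_{-i}).$$

**Lemma 9.** *There is $C_0$, depending only on $S,\mathcal Q,\rho$, such that $E(0,1)\le C_0E(a_0,0)$ for every prior.*

*Proof.* Introduce a noisy copy $W=(W_i)$ of $Y$, used only in the analysis. Independently, $W_i=Y_i$ with probability $1/2$, and otherwise $W_i$ is uniform on $[K]$. Whatever the law of $Y_i$,
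$$\tfrac1{32}\operatorname{err}(Y_i)\le I(Y_i;W_i)\le\log(K+1)\operatorname{err}(Y_i). \tag{8}$$
The left inequality is Lemma 7 with $U=Y_i$, since the rows of this channel are at $L_1$ distance $1$. For the right one, bound the information by the average divergence from the row of the most likely label. Each such divergence is at most $\log(K+1)$.

Define
$$G(a,b)=I(Y;W\mid D),\qquad E^W(a,b)=\sum_i\operatorname{err}(Y_i\mid W,D_{-i}).$$
The chain rule and the independence of the noise in $W$ give
$$G=\sum_iI(Y_i;W_i\mid W_{<i},D)\le\sum_iI(Y_i;W_i\mid D_{-i}).$$
Position $i$ reveals nothing with probability $1-a-b$. Hence
$$\operatorname{err}(Y_i\mid W_{<i},D)\ge\operatorname{err}(Y_i\mid W,D)\ge(1-a-b)\operatorname{err}(Y_i\mid W,D_{-i}).$$
Applying (8) conditionally, we get
$$\frac{1-a-b}{32}\,E^W\le G\le\log(K+1)\,E. \tag{9}$$

Since $W$ and $D$ are independent given $Y$, we have $G=I(Y;W)-I(W;D)$. If position $i$ has its own probabilities $a_i,b_i$, then
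$$I(W;D)=I(W;D_{-i})+a_iI(W;V_i\mid D_{-i})+b_iI(W;Z_i\mid D_{-i}).$$
Thus $G$ is a polynomial in $(a,b)$, with
$$-\partial_aG=\sum_iI(W;V_i\mid D_{-i}),\qquad-\partial_bG=\sum_iI(W;Z_i\mid D_{-i}). \tag{10}$$

Condition on any value of $D_{-i}$. Given $(W,Y_i)$, the law of $V_i$ is $S_{Y_i}$. The law of $Z_i$ is $\mathbb E[q_i\mid W,Y_i,D_{-i}]$, which lies in $\mathcal Q^\epsilon_{Y_i}$ by convexity. So $(W,Y_i,V_i,Z_i)$ is admissible for $(S,\mathcal Q^\epsilon)$.

First follow the path $(a,b)=(a_0-u,ru)$ for $0\le u\le a_0$. Because $r>1$, we have $a+b\le1-2\sigma$ on this path. By (10), Lemma 8 and (9),
$$\frac{dG}{du}\le M\,E^W\le\frac{32M}{\sigma}\,G .$$
Grönwall's inequality, $a_0\le1$ and (9) give
$$G_1:=G(0,1-2\sigma)\le\exp(32M/\sigma)\log(K+1)\,E(a_0,0).$$

Next take $a=0$ and $b\in[1-2\sigma,1-\sigma]$. Both $E$ and $G$ are nonincreasing in $b$. Put $\beta=32/(\gamma-2\epsilon)^2$. Lemma 7 for $\mathcal Q^\epsilon$, together with (9) and (10), gives
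$$E(0,1)\le E(0,b)\le\beta\big(E^W-\partial_bG\big)\le\beta\big(32G_1/\sigma-\partial_bG\big).$$
Averaging over this interval of length $\sigma$ yields $E(0,1)\le33\beta G_1/\sigma$. ∎

We now construct $B$. Fix a list $\mathbf x=(x_1,\dots,x_N)$ of instances. For $\mathbf y\in[K]^N$, let $e_A(\mathbf x,\mathbf y)$ be the error probability of $A$ in the following experiment. Choose distinct indices $i_0,\dots,i_n$ uniformly. Train $A$ on positions $i_1,\dots,i_n$, with labels passed through $S$, and test it at $i_0$.

Under $(a,b)=(a_0,0)$, one way to guess $Y_i$ is to run $A$ on $n$ revealed positions chosen at random. The number of revealed positions other than $i$ is binomial with mean $ma_0$, and
$$n\le\frac{1-3\sigma}{1-2\sigma}\,ma_0\le(1-\sigma)\,ma_0 .$$
By Chernoff's bound, fewer than $n$ are revealed with probability at most $\xi=\exp(-\sigma^2n/2)$. So Lemma 9 gives, for every prior,
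$$\frac1N\sum_i\operatorname{err}(Y_i\mid Z_{-i})\le C_0\big(\mathbb E\,e_A(\mathbf x,Y)+\xi\big). \tag{11}$$

A *rule* is a tuple $\pi=(\pi_i)_{i\le N}$ of maps $\pi_i:[K]^{N-1}\to\Delta$. Let $\mathcal L(\pi,\theta)$ be the probability, averaged over $i$, that a guess drawn from $\pi_i(Z_{-i})$ differs from $y_i$ in state $\theta$. The rules form a compact convex set, and $\mathcal L$ is affine in $\pi$.

By (11) and von Neumann's minimax theorem, the constraints
$$\mathcal L(\pi,\theta)\le C_0\big(e_A(\mathbf x,\mathbf y)+\xi\big) \tag{12}$$
can be met on any finite set of states. By compactness, one rule meets them for all states.

Let $\pi^{\mathbf x}$ be the feasible rule of least Euclidean norm. It is measurable in $\mathbf x$. Indeed, it is the limit as $l\to\infty$ of the unique minimizers of $\|\pi\|_2^2$ plus $l$ times the largest violation of (12). These minimizers are continuous in the finite vector $(e_A(\mathbf x,\mathbf y))_{\mathbf y}$.

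The learner $B$ inserts the test instance at a uniformly random position $i$ among its $m$ training instances. This gives a list $\mathbf x$, and $B$ predicts with $\pi_i^{\mathbf x}$ applied to the observed labels.

The pairs $(x_l,y_l)$ in the list are i.i.d. and independent of $i$. Given them, the observed labels are generated by the state with $q_l=T(x_l)_{y_l}\in\mathcal Q^\epsilon_{y_l}$. Also, $\mathbb E\,e_A(\mathbf x,\mathbf y)=R(A;\mathcal D,S)$. Taking expectations in (12) proves the theorem with $C=\max\{C_0,2/\sigma^2\}$. ∎

### A.3 Proof of Proposition 2

Consider round $t$. Write $f=f_t(x_t)$, $u_j=\Pi_{j,x_t}f-f$, and $\xi_j=\langle u_j,\mathbf e_{\bar y_t}-f\rangle$.

Projecting onto $\Delta$ does not increase the distance to any subset of $\Delta$. So $f$ minimizes the differentiable objective over all of $\mathbb R^K$, and its gradient $-2\sum_jw_ju_j$ vanishes. The update therefore preserves $\sum_jw_j\le1$. The weights stay positive because $|\xi_j|\le\sqrt2\|u_j\|_2\le2$.

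Suppose $T\in\mathcal Q^{(j)}$. Condition on the past and on $(x_t,y_t)$, and let $q=T(x_t)_{y_t}$. Then
$$\mathbb E\,\xi_j=\|u_j\|_2^2+\langle u_j,\ q-\Pi_{j,x_t}f\rangle .$$
The last term is always at least $-2$. If $g_j(x_t)=y_t$, then $q$ lies in the convex set onto which we project, and the term is nonnegative.

Using $\log(1+v)\ge v-v^2$ for $|v|\le1/2$, we get
$$\mathbb E\log(1+\xi_j/4)\ge\tfrac18\|u_j\|_2^2-\tfrac12\,1\{g_j(x_t)\ne y_t\}.$$
The sum over $t$ of $\log(1+\xi_j/4)$ is at most $\log(j^2+j)$, since the final weight is at most $1$. The function $f_t$ is independent of $x_t$, so
$$\frac1L\sum_t\mathbb E\operatorname{dist}_2\big(f_t(x),\mathcal Q^{(j)}_{g_j(x)}\big)^2\le4\Pr(g_j(x)\ne y)+\frac{8\log(j^2+j)}L .$$
The squared distance to a convex set is convex, so Jensen's inequality finishes the proof. ∎

### A.4 Proof of Theorem 3

Apply Theorem 1 with $\rho=(1+\delta/4)\rho^*$, obtaining $\epsilon_1$ and $C_1$. Choose $\zeta\in(0,\epsilon_1]$ such that $\operatorname{dec}(f)=k$ whenever $\operatorname{dist}_2(f,\mathcal Q_k)\le2\zeta$. Put $\epsilon=\zeta/2$.

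There is an index $j$ with
$$\mathcal Q_k^{\epsilon}\subseteq\mathcal Q_k^{(j)}\subseteq\mathcal Q_k^{\zeta}\qquad\text{for all }k .$$
To see this, triangulate the face of $\Delta$ supported on $F_k$ into rational cells of $L_1$ diameter at most $\epsilon$. Then take the convex hull of the cells that meet $\mathcal Q_k^\epsilon$. The index $j$ does not depend on $\mathcal P$, $m$ or $n$.

If $n<\max\{j,4/\delta\}$, the claim holds by taking $C$ large. Otherwise $j\le m$, and
$$m'\ge(1-\delta/4)m-1\ge(1+\delta/2)\rho^*n-1\ge\rho n .$$
Theorem 1 then gives
$$\mathcal E_{m'}(\mathcal P,\mathcal Q^{(j)})\le C_1\big(\mathcal E_n(\mathcal P,S)+e^{-n/C_1}\big).$$
Passing to the most probable prediction at most doubles the error. So for $\mathcal D\in\mathcal P$ and $T\in\mathcal Q^\epsilon$, the expected error $e_j$ of $g_j$ satisfies
$$e_j\le2C_1\big(\mathcal E_n(\mathcal P,S)+e^{-n/C_1}\big)+2/m .$$

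The decoder is correct whenever $g_j(x)=y$ and $\bar f_m(x)$ is within Euclidean distance $\zeta$ of $\mathcal Q^{(j)}_{g_j(x)}$. Apply Proposition 2 conditionally on the first $m'$ examples, and then Markov's inequality:
$$R(\operatorname{dec}\circ\bar f_m;\mathcal D,T)\le e_j+\frac1{\zeta^2}\Big(4e_j+\frac{32\log(j^2+j)}{\delta m}\Big).$$
Since $m\ge n$ and $e^{-n/C_1}\le C_1/n$, the theorem follows. ∎

### A.5 Proof of Theorem 4

We use Shannon's random coding argument [3]. There are a constant $T\in\mathcal Q$, a distribution $P$ that is not a point mass, and an integer $L\ge1$ with
$$\rho\big(I_T(P)+\log L\big)<I_S(P)+\log L .$$
If $\rho\ge1$, take $L=1$ and use (1). If $\rho<1$, take any $T$ and $P$, and take $L$ large. Choose $R_1<R_2$ strictly between the two sides, and put $d=\lceil e^{nR_2}\rceil$.

Let $v\in[K]^d$ have i.i.d. coordinates with law $P$. Let $v'\in[L]^d$ be uniform and independent of $v$. The task with index $J\in[d]$ has instance $x=(v,v',v'_J)$ and label $y=v_J$. Let $\mathcal P_n$ consist of these $d$ tasks.

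Across a training sample, the pairs $(v_l,v'_l)$ form a random codeword for each $l\in[d]$. The pairs $(\bar y,v'_J)$ are the output of a memoryless channel whose input is codeword $J$. The mutual information per example is $I_S(P)+\log L$ under $S$, and $I_T(P)+\log L$ under $T$.

Under $S$, the rate $R_2$ is below this information. Joint typicality decoding therefore recovers $J$ from $n$ examples with probability tending to $1$. By symmetry this probability is the same for all $J$. Hence $\mathcal E_n(\mathcal P_n,S)\to0$.

Under $T$, let $J$ be uniform. Let $(w_l)$ be its posterior given $\lceil\rho n\rceil$ training examples and the part $(v',v'_J)$ of the test instance. Let $\imath$ be the information density between codeword $J$ and the training outputs.

On the event $\imath\le nR_1$, the likelihood of the training outputs is at most $e^{nR_1}$ times their probability under the output marginal, which does not depend on the codebook. The test symbol $v'_J$ contributes at most a further factor $L$. So any guess of $J$ is correct with probability at most
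$$\Pr(\imath>nR_1)+Le^{nR_1}/d .$$
This tends to $0$ by the law of large numbers. Thus $\mathbb E\max_lw_l\to0$.

The test vector $v$ is independent of $J$ and of all the data just conditioned on. The posterior probability that the test label equals $k$ is therefore $\sum_lw_l1\{v_l=k\}$. Given $w$, this has mean $p_k$ and variance at most $\max_lw_l$. Every learner consequently has average error at least
$$1-\max_kp_k-K\sqrt{\mathbb E\max_lw_l},$$
which tends to $1-\max_kp_k>0$. ∎

### A.6 Proof of Corollary 6

For $f\in[0,\infty)^K$, put $\operatorname{Ent}_P(f)=\inf_{v>0}\sum_kp_k\phi(f_k,v)$. This functional is positively homogeneous and vanishes when $f$ is constant on the support of $P$. For every matrix $T$,
$$I_T(P)=\sum_z\operatorname{Ent}_P(T_{\cdot z}).$$

Moving either argument of $\phi$ toward the other does not increase $\phi$. So clipping both arguments to $[\eta,\alpha]$ does not increase $\phi$, and clipping $f$ does not increase $\operatorname{Ent}_P(f)$.

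For $T\in\mathcal Q$, clipping the column $T_{\cdot z}$ gives exactly $cS_{\cdot z}$. Hence $I_T(P)\ge c\,I_S(P)$, and $\rho^*\le1/c$. This settles the case $c=1$.

For $K\ge3$, let $P$ be uniform on $[K-1]$. Put $T_k=cS_k+(1-c)\mathbf e_K$ for $k<K$, and take any $T_K\in\mathcal Q_K$. Then $T\in\mathcal Q$. On the support of $P$, the first $K-1$ columns of $T$ equal those of $cS$, and the last columns of both matrices are constant. So $I_T(P)=c\,I_S(P)$, and $\rho^*=1/c$.

Finally, every $q\in\mathcal Q_k$ satisfies $q_k\le q_z-(\alpha-\eta)$ for all $z\ne k$. The $\arg\min$ decoder is therefore valid for $\mathcal Q$, and Theorem 3 applies. ∎
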